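# Universal Deep Narrow MLPs from ℝⁿ to ℝⁿ with Continuous Activations Need Width at Least (5/3 − o(1))n

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimum width at which deep, narrow multilayer perceptrons (MLPs) with continuous activation functions approximate every smooth map from $[0,1]^n$ to $\mathbb R^m$. For $n\le m\le 2n$, Hwang proved that width $2n+O(1)$ suffices in the $W^{1,\infty}$ norm for many activations, and gave matching lower bounds in special dimensions. We prove that, throughout this range and for every $\epsilon>0$, the width must be at least
$$m+\left(\tfrac23-\epsilon\right)(2n-m)-C_\epsilon ,$$
even for uniform approximation. The constant $C_\epsilon$ is not explicit and depends only on $\epsilon$. The proof has two steps. Surgery realizes suitable bordism classes as self-intersections of target functions. Complex cobordism then supplies a class whose self-intersection needs many extra coordinates to be removed. We also show that, when $n+2$ is a power of two, the Borsuk–Ulam argument on transversal self-intersections cannot give a coefficient larger than $1/2$ in place of $2/3$.

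## 1 Introduction

A network of fixed width and unlimited depth has the *universal approximation property* only when its width reaches a threshold, the *minimum width*. This threshold depends on the input dimension $n$, the output dimension $m$, the activation function and the norm. It is at least $\max(n,m)$, and the main question is how many further neurons are needed.

Hwang (2025) related the minimum width in the $W^{1,\infty}$ norm to a geometric quantity $\Omega(n,m)$ and proved
$$\Omega(n,m)\le \min(n+m,\max(2n+1,m)). \tag{1}$$
For certain pairs he proved equality by placing a sphere in the self-intersection of a target function and applying the Borsuk–Ulam theorem. When $m\le 2n$, these pairs satisfy strong divisibility conditions, and the resulting excess over $\max(n,m)$ is $O(\log n)$. He left open both the intermediate regime and the dimensions that fail the divisibility conditions.

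For $n\le m\le 2n$, the excess allowed by (1) is about $2n-m$. We show that asymptotically at most one third of it can be saved, whatever the arithmetic of $n$ and $m$. In particular,
$$\tfrac53\le \liminf_{n\to\infty}\frac{\Omega(n,n)}{n}\le\limsup_{n\to\infty}\frac{\Omega(n,n)}{n}\le 2 .$$

Our contributions are the following.

- For $n\le m\le 2n$ with $n+2$ a power of two, we show that spheres in transversal self-intersections cannot certify a width above $m+(2n-m)/2+1$. (Proposition 5.1)
- We replace the sphere by a bordism class. Under parity and dimension assumptions that cost a bounded number of neurons, we realize twice any such class by a smooth target on the cube. The obstruction survives uniform perturbations. (Lemmas 5.2 and 5.3)
- We construct classes whose obstruction has size at least $(2/3-\epsilon)(2n-m)-C_\epsilon$. (Proposition 5.4)
- We deduce the lower bound for all continuous activations, in both the uniform and the $W^{1,\infty}$ norm. (Theorem 5.5)

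## 2 Related Works

Hanin & Sellke (2017) proved that width $n+m$ suffices for uniform approximation with ReLU. Kidger & Lyons (2020) obtained nearly the same bound for general activations, and Hwang (2023) obtained $\max(2n+1,m)$ for Leaky-ReLU.

Cai (2022) proved the lower bound $\max(n,m)$ for arbitrary activations. For continuous monotone activations and $m\le 2n$, the work of Johnson (2018), Kim et al. (2024) and Rochau et al. (2024) raises it by one. Chu & Weinkove (2026) proved the bound $n+\min(n,m)$ for these activations when $n\in\{2,3,4,7,8\}$. Their argument, unlike that of Hwang (2025), works in the uniform norm. Lemma 5.3 is a bordism version of their persistence argument. We know of no published lower bound on the minimum width whose excess over $\max(n,m)$ grows faster than logarithmically.

In topology, maps that lift to embeddings are called projected embeddings. Their double point obstruction is studied by Melikhov (2017) and Akhmetiev & Melikhov (2017). Bordism classes of self-intersections are classical; see Koschorke & Sanderson (1978). Stolz (1989) gave a well-known example in which $K$-theory obstructs odd maps to spheres far beyond what mod 2 cohomology detects.

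Our calculation also draws on earlier ideas. The map $\kappa$ in Appendix D is modeled on the map of Kahn & Priddy (1972). The root $\xi$ used there generates the canonical subgroup of Lubin and Katz (Katz, 1973). Bounding differentials by the weights of Adams operations is a standard device. Using the Adams–Novikov vanishing curve to control torsion follows Appendix B of Burklund et al. (2023).

## 3 Notation and Definition

We write $p_{l,m}:\mathbb R^l\to\mathbb R^m$ for the projection onto the first $m$ coordinates. For a vector-valued map $f$, put $\tilde f(x,y):=f(x)-f(y)$. A map between spaces with involutions is *odd* if it commutes with them. Vector spaces and spheres carry the antipodal involution, and spaces of pairs carry the swap $S(x,y)=(y,x)$.

### 3.1 Deep Narrow MLP

Let $\Sigma$ be any set of continuous functions $\mathbb R\to\mathbb R$. The set $\Delta^\Sigma_{n,m,w}$ consists of the maps
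$$W_N\circ g_{N-1}\circ\cdots\circ g_1\circ W_1:\mathbb R^n\to\mathbb R^m .$$
Here $N$ is arbitrary, each $W_j$ is affine, each $g_j$ applies a member of $\Sigma$ to each coordinate, and all hidden dimensions are at most $w$.

### 3.2 Self-Intersection

For a smooth map $f:\mathbb R^n\to\mathbb R^m$, its *transversal self-intersection* is
$$M_f:=\{(x,y)\mid x\ne y,\ \tilde f(x,y)=0,\ D\tilde f(x,y)\text{ is surjective}\}.$$
It is a manifold of dimension $2n-m$, possibly empty, on which $S$ acts freely.

### 3.3 Bordism and Level

Let $\lambda$ be the canonical line bundle on $\mathbb{RP}^\infty$. We use the same letter for its pullbacks. For $c\ge1$, put $P_c:=\mathbb{RP}^\infty/\mathbb{RP}^{c-1}$ and $P_c^j:=\mathbb{RP}^j/\mathbb{RP}^{c-1}$. These are the Thom spaces of $c\lambda$ over $\mathbb{RP}^\infty$ and $\mathbb{RP}^{j-c}$.

**Definition 3.1 (Model).** An *$(n,c)$-model* is a closed smooth $(n-c)$-manifold $N$ with a map $N\to\mathbb{CP}^\infty\times\mathbb{RP}^\infty$ and a stable trivialization of $TN\oplus c\lambda$. The double cover determined by $\lambda$ is $\tilde N$, and its deck transformation is $\tau$.

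By the Pontryagin–Thom theorem, the bordism group of models is
$$\mathfrak B(n,c):=\pi_n^s(\mathbb{CP}^\infty_+\wedge P_c).$$

**Definition 3.2 (Level).** For $\alpha\in\mathfrak B(n,c)$, let $\operatorname{lev}(\alpha)$ be the least $k\ge0$ such that $\alpha$ comes from $\pi_n^s(\mathbb{CP}^\infty_+\wedge P_c^{c+k-1})$.

An odd map $\tilde N\to\mathbb R^k\setminus\{0\}$ lets us deform the classifying map of $\lambda$ into $\mathbb{RP}^{k-1}$. It therefore forces $\operatorname{lev}([N])\le k$.

## 4 Universal Approximation

### 4.1 Problem Formulation

Let $w^{C^0}_{\min}(n,m,\Sigma)$ be the least $w$ such that every smooth map $[0,1]^n\to\mathbb R^m$ is a uniform limit of members of $\Delta^\Sigma_{n,m,w}$. Let $w^{W^{1,\infty}}_{\min}(n,m,\Sigma)$ be the least $w$ such that every $C^1$ map $\mathbb R^n\to\mathbb R^m$ is a limit of members in $W^{1,\infty}_{\rm loc}$. Either value may be infinite. Clearly $w^{W^{1,\infty}}_{\min}\ge w^{C^0}_{\min}$, so it suffices to bound the latter from below.

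### 4.2 Networks and Injective Maps

Hwang's $\Omega(n,m)$ is the least $l$ such that every $C^1$ map $[0,1]^n\to\mathbb R^m$ is the projection of a $C^1$ limit of smooth embeddings into $\mathbb R^l$. We use a weaker requirement.

**Definition 4.1.** $\Omega_0(n,m)$ is the least $l\ge m$ such that every smooth map $[0,1]^n\to\mathbb R^m$ is a uniform limit of maps $p_{l,m}\circ G$, with $G:[0,1]^n\to\mathbb R^l$ continuous and injective.

Thus $\Omega(n,m)\ge\Omega_0(n,m)$. The next two lemmas are proved in Appendix B.

**Lemma 4.2.** *For every set $\Sigma$ of continuous activations, $w^{C^0}_{\min}(n,m,\Sigma)\ge\Omega_0(n,m)-1$.*

**Lemma 4.3.** *If $n'\le n$ and $m'\ge m$, then $\Omega_0(n,m)-m\ge\Omega_0(n',m')-m'$.*

## 5 Estimation of Ω(n, m)

### 5.1 The Reach of the Borsuk–Ulam Argument

The argument of Hwang (2025) starts from an odd map $S^k\to M_f$ and concludes that $\Omega(n,m)\ge m+k+1$. In some dimensions, no choice of $f$ takes this argument past half of the dimension of $M_f$.

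**Proposition 5.1.** *Suppose that $n+2$ is a power of two and $n\le m\le 2n$. If $f:\mathbb R^n\to\mathbb R^m$ is smooth and there is a continuous odd map $S^k\to M_f$, then $2k\le 2n-m$.*

The proof, in Appendix C.1, gives the same bound for the mod 2 cohomological index of $M_f$. For these $n$ and $m=n$, such arguments stop at $3n/2+1$.

### 5.2 Lower Bound of Ω(n, m)

In the next three statements, we assume that
$$n\text{ and }c\text{ are odd},\qquad c\ge3,\qquad m=n+c,\qquad d:=n-c=2n-m\ge6. \tag{2}$$

A model has exactly the tangent data of a self-intersection. However, its double cover need not embed in the input space. After doubling the bordism class, surgery removes this difficulty.

**Lemma 5.2 (Realization).** *Assume (2), and let $\alpha\in\mathfrak B(n,c)$. There are a model $N$ representing $2\alpha$, a smooth embedding $\iota:\tilde N\to(0,1)^n$ and a smooth map $f:\mathbb R^n\to\mathbb R^m$ such that $(\iota(a),\iota(\tau a))\in M_f$ for all $a\in\tilde N$.*

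A small uniform perturbation of $f$ can change the topology of this self-intersection, but it preserves the bordism class.

**Lemma 5.3 (Persistence).** *For $f$ as in Lemma 5.2, there is $\delta_0>0$ with the following property. If $(f',g):[0,1]^n\to\mathbb R^m\times\mathbb R^k$ is continuous and injective and $\sup|f'-f|\le\delta_0$, then $k\ge\operatorname{lev}(2\alpha)$.*

The proofs are in Appendices C.2 and C.3. It remains to find a class of large level.

**Proposition 5.4.** *For every $\epsilon>0$, there is a constant $C$ such that, whenever (2) holds, some $\alpha\in\mathfrak B(n,c)$ satisfies*
$$\operatorname{lev}(2\alpha)\ge\left(\tfrac23-\epsilon\right)d-C .$$

The idea is as follows. The image in complex bordism of a class of level $k$ is killed by $2^{\lceil k/2\rceil}$. We therefore look for a class whose image has order about $2^{d/3}$. Dividing a power of the Bott class of $\mathbb{CP}^\infty$ by a power of two gives an algebraic candidate of this order. Multiplication by $2^{o(d)}$ then turns the candidate into an actual homotopy class. Appendix D contains the full proof.

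Together, these statements give the main result.

**Theorem 5.5.** *For every $\epsilon>0$, there is a constant $C_\epsilon$ such that the following holds. Let $1\le m\le 2n$, and let $\Sigma$ be any set of continuous activations. Then each of $\Omega(n,m)$, $w^{C^0}_{\min}(n,m,\Sigma)$ and $w^{W^{1,\infty}}_{\min}(n,m,\Sigma)$ is at least*
$$m+\left(\tfrac23-\epsilon\right)\min(n,\,2n-m)-C_\epsilon .$$

*Proof.* We may assume $\epsilon<2/3$. By Lemma 4.2, it suffices to bound $\Omega_0$. Lemma 4.3 reduces the case $m<n$ to the case $m=n$, so let $n\le m\le2n$. Since $\Omega_0\ge m$, enlarging $C_\epsilon$ lets us assume $2n-m\ge11$.

Choose an odd $n'\in\{n-1,n\}$. Then choose $m'\in\{m,\dots,m+3\}$ such that $m'-n'$ is odd and at least $3$. We have $2n'-m'\ge 2n-m-5\ge6$, so $(n',m')$ satisfies (2). Lemmas 4.3, 5.2 and 5.3 and Proposition 5.4 give
$$\Omega_0(n,m)-m\ \ge\ \Omega_0(n',m')-m'\ \ge\ \left(\tfrac23-\epsilon\right)(2n-m-5)-C. \qquad\square$$

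**Remark 5.6.** The theorem includes ReLU, Leaky-ReLU and non-monotone activations such as GELU and sine. The obstruction holds on a uniform neighborhood of $f$, so the target can be taken to be a polynomial map.

## 6 Limitation

We do not determine the minimum width, and we do not claim that $2/3$ is the best coefficient. The constant $C_\epsilon$ comes from a theorem of stable homotopy theory and is not explicit. The bound is therefore informative only when $2n-m$ is large. For $m\le 2n/3$, it is weaker than the elementary bound $n$. Finally, our targets come from existence theorems, and we do not estimate the approximation error $\delta_0$.

## 7 Conclusion

For $n\le m\le 2n$ and continuous activations, at least two thirds of the extra width allowed by (1) is necessary as $2n-m\to\infty$. This holds with no divisibility assumption and already in the uniform norm. It includes dimensions in which the Borsuk–Ulam argument detects at most one half. Determining $\liminf\Omega(n,n)/n$ is a natural next problem.

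## A Quoted Results

We use basic facts about complex cobordism and the Adams–Novikov spectral sequence (Ravenel, 1986), together with the following results.

**Theorem A.1** (Hirsch, 1959). *Let $V$ be a compact smooth manifold and $\nu$ a vector bundle of positive rank. If $TV\oplus\nu$ is trivial of rank $l$, then $V$ immerses in $\mathbb R^l$ with normal bundle $\nu$.*

**Theorem A.2** (Surgery below the middle dimension; see Kreck, 1999). *Let $B$ be a connected CW complex with finite skeleta, carrying a stable vector bundle. Let $V$ be a compact manifold of dimension $q\ge4$, with a map to $B$ and an identification of its stable normal bundle with the pullback bundle. Surgeries in the interior of $V$, compatible with this structure, make the map $\lfloor q/2\rfloor$-connected.*

**Theorem A.3** (Smale; Wall, 1971). *Let $W$ be a compact connected manifold of dimension $q\ge6$. If $(W,\partial W)$ is $j$-connected and $j\le q-4$, then $W$ has a handle decomposition with all indices at most $q-j-1$.*

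**Theorem A.4** (Adams operation; Novikov, 1967). *There is a map of homotopy ring spectra $\psi:MU_{(2)}\to MU_{(2)}$ that acts on $\pi_{2t}$ as multiplication by $3^t$.*

**Theorem A.5** (Vanishing curve of Hopkins and Smith; see Mathew, 2018, and Burklund et al., 2023, Appendix B). *For every $\eta>0$, there is $C\ge0$ with the following property. If $Z$ is any $(-1)$-connected $2$-local spectrum, then every element of $\pi_tZ$ of Adams–Novikov filtration at least $\eta t+C$ is zero.*

## B Practical Lemmas

*Proof of Lemma 4.2.* Suppose that width $w$ is universal. Then $w\ge\max(n,m)$ (Cai, 2022). After padding with zeros, a network is the inclusion $\mathbb R^n\subset\mathbb R^w$, followed by finitely many self-maps $\phi$ of $\mathbb R^w$, followed by $p_{w,m}$. Each $\phi$ either is affine or applies some $\sigma\in\Sigma$ to one coordinate $x_j$.

Define $\phi_t$ on $\mathbb R^w\times\mathbb R$ as follows. In the affine case, put $\phi_t(x,z)=(\phi(x)+tx,z)$. In the other case, replace $(x_j,z)$ by $(\sigma(x_j)+z,\,tx_j)$ and fix the remaining coordinates.

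Each $\phi_t$ is injective for small $t>0$, is jointly continuous in $(t,x,z)$, and satisfies $\phi_0(x,0)=(\phi(x),0)$. Their composition gives injective maps $G_t:[0,1]^n\to\mathbb R^{w+1}$ such that $p_{w+1,m}\circ G_t$ converges uniformly to the network as $t\to0$. Hence $\Omega_0(n,m)\le w+1$. $\square$

*Proof of Lemma 4.3.* A target in $n'$ variables can be regarded as a target in $n$ variables, and injective maps can be restricted to a face of the cube. Thus $\Omega_0(n',m)\le\Omega_0(n,m)$.

Given a target with $m'$ components, approximate its first $m$ components by the projection of an injective map. Inserting the other $m'-m$ components as new coordinates preserves injectivity. Thus $\Omega_0(n',m')\le\Omega_0(n',m)+m'-m$. $\square$

## C Proofs of Topological Lemmas

### C.1 Proof of Proposition 5.1

Put $d=2n-m$ and $M=M_f/S$. Let $\gamma\in H^1(M;\mathbb F_2)$ be the class of the double cover, with line bundle $\lambda$. The derivative of $\tilde f$ gives $TM\oplus m\lambda\cong\mathbb R^n\oplus n\lambda$. Wu's formula therefore reads
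$$\int_M \mathrm{Sq}(v)\,(1+\gamma)^{m-n}=\int_M v\qquad\text{for } v\in H^*_c(M;\mathbb F_2). \tag{3}$$

An odd map from $S^k$ implies $\gamma^k\ne0$. Then $k\le d$, and Poincaré duality gives $z\in H_c^{d-k}(M;\mathbb F_2)$ with $\int z\gamma^k=1$.

Suppose that $2k>d$, and put $j=d-k+1\le k$. Define $g\in\mathbb F_2[[t]]$ by $g(x+x^2)=x^{k-j}(1+x)^{n-m}$. Apply (3) to $v=z\,g(\gamma)$. The left side is $\int\gamma^{k-j}\mathrm{Sq}^jz$, which vanishes because $j>\deg z$.

The right side is the coefficient $[t^k]g$. Substituting $t=x+x^2$ in the residue, with $dt=dx$ in characteristic two, gives
$$[t^k]g=[x^j](1+x)^{n-m-k-1}=[x^j](1+x)^{j-(n+2)} .$$
This equals $1$, because $(1+x)^{n+2}=1+x^{n+2}$ and $j<n+2$. This is a contradiction. $\square$

### C.2 Proof of Lemma 5.2

*Step 1: the double cover bounds.* For any model $N$, the bundle $\lambda$ is canonically trivial on $\tilde N$. So $\tilde N$ is a stably framed manifold over $\mathbb{CP}^\infty$, and we obtain a homomorphism
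$$\operatorname{tr}:\mathfrak B(n,c)\to\pi_d^s(\mathbb{CP}^\infty_+).$$
The diffeomorphism $\tau$ preserves the map to $\mathbb{CP}^\infty$ and reverses $c$ framing vectors. Since $c$ is odd, $\operatorname{tr}\alpha=-\operatorname{tr}\alpha$. Hence $\operatorname{tr}(2\alpha)=0$.

*Step 2: the double cover embeds.* Put $r=d/2$. By Theorem A.2, represent $2\alpha$ by a model $N$ whose map to $\mathbb{CP}^\infty\times\mathbb{RP}^\infty$ is $r$-connected. Then $\tilde N\to\mathbb{CP}^\infty$ is $r$-connected.

By Step 1, $\tilde N=\partial W$ for a compact stably framed manifold $W$ over $\mathbb{CP}^\infty$. Theorem A.2 makes $W\to\mathbb{CP}^\infty$ $r$-connected as well. The inclusion $\tilde N\subset W$ then induces isomorphisms on $\pi_j$ for $j<r$. So $(W,\tilde N)$ is $(r-1)$-connected. By Theorem A.3, $W$ has a Morse function that is maximal on $\partial W$ and has all indices at most $r+1$.

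Let $K$ be the union of the descending manifolds of the critical points. It is compact and is a finite union of submanifolds of dimension at most $r+1$. The downward gradient flow embeds $W$ in any given neighborhood of $K$.

The bundle $TW\oplus\mathbb R^{c-1}$ is trivial, since it is stably trivial and its rank exceeds $\dim W$. By Theorem A.1, $W$ immerses in $\mathbb R^n$ with trivial normal bundle. We have $2(r+1)=d+2<n$, so a generic $C^1$-small perturbation of the immersion is injective on $K$. It is then injective near $K$. Composing with the flow gives an embedding of $W$ with trivial normal bundle. Using a collar of $\partial W$ and rescaling, we obtain an open embedding
$$J:\tilde N\times\mathbb R^c\to(0,1)^n .$$

*Step 3: the target.* The manifold
$$Q:=(\tilde N\times\mathbb R^c\times\mathbb R^c)\big/\big((a,u,v)\sim(\tau a,v,u)\big)$$
is the total space of $\mathbb R^c\oplus c\lambda$ over $N$. The bundle $TN\oplus\mathbb R^c\oplus c\lambda$ is stably trivial of rank $m>d$, so it is trivial. Theorem A.1 and a tubular neighborhood give a local diffeomorphism $h:Q\to\mathbb R^m$.

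Using a cutoff, choose a smooth $f:\mathbb R^n\to\mathbb R^m$ such that, for $|u|\le1$,
$$f(J(a,u))=h[a,u,0],\qquad\text{and hence}\qquad f(J(\tau a,u))=h[a,0,u].$$
Put $\iota(a)=J(a,0)$. The distinct points $\iota(a)$ and $\iota(\tau a)$ have the same image under $f$. The images of the derivatives at these points are $Dh(T_a\tilde N\oplus\mathbb R^c\oplus0)$ and $Dh(T_a\tilde N\oplus0\oplus\mathbb R^c)$. Together they span $\mathbb R^m$. $\square$

### C.3 Proof of Lemma 5.3

Put $\Gamma(a)=(\iota(a),\iota(\tau a))$, and let $R(a)$ be the Moore–Penrose right inverse of $D\tilde f(\Gamma(a))$. Since $\tilde f\circ S=-\tilde f$ and $S$ is orthogonal, $R(\tau a)=-SR(a)$. The map
$$\Psi(a,v):=\Gamma(a)+R(a)v,\qquad v\in\mathbb R^m,$$
therefore satisfies $\Psi(\tau a,-v)=S\Psi(a,v)$. Also $\tilde f(\Psi(a,v))=v+O(|v|^2)$, uniformly in $a$.

Choose $\delta>0$ so small that, on $Z:=\tilde N\times\{|v|\le\delta\}$, the values of $\Psi$ are pairs of distinct points of the cube and $|\tilde f\circ\Psi-v|\le\delta/4$. Put $\delta_0=\delta/8$. The quotient $\bar Z$ of $Z$ by $(a,v)\mapsto(\tau a,-v)$ is a disc bundle of $m\lambda$ over $N$. Odd maps $Z\to\mathbb R^m$ are sections of $m\lambda$ over $\bar Z$.

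Let $(f',g)$ be as in the statement. The odd maps $\tilde f'\circ\Psi$ and $\tilde g\circ\Psi$ have no common zero, and $|\tilde f'\circ\Psi-v|\le\delta/2$. Approximate $\tilde f'\circ\Psi$ by a smooth section $s$ transverse to zero. By compactness, we can arrange that $|s-v|<\delta$ and that $\tilde g\circ\Psi$ does not vanish on the zero set $N'\subset\bar Z$ of $s$.

The linear homotopy from $v$ to $s$ has no zero on $\partial\bar Z$. Perturb it, relative to its ends, to be transverse to zero. Its zero set is a compact bordism $V\subset\bar Z\times[0,1]$ from $N$ to $N'$. With $\pi:V\to N$ the projection,
$$TV\oplus m\lambda\cong\pi^*TN\oplus m\lambda\oplus\mathbb R .$$
Adding a complement of $m\lambda$ shows that the model structure of $N$ extends over $V$. Thus $N'$ represents $2\alpha$. Its double cover carries the nowhere vanishing odd map $\tilde g\circ\Psi$ into $\mathbb R^k$. Hence $\operatorname{lev}(2\alpha)\le k$. $\square$

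## D Proof of Proposition 5.4

### D.1 Main Proof of Proposition 5.4

Write $n=2i-1$ and $c=2b+1$, so that $d=2i-2b-2$. Put $X=\mathbb{CP}^\infty_+\wedge P_c$. We localize all spectra at $2$ and use reduced homology. This does not change the suspension spectrum of $X$, whose homology is $2$-torsion.

Let $L=\pi_*MU$, with formal group law $F$, and let $\bar L=L[1/2]/L$. The latter is the $MU$-homology of the cofiber $\mathbb S_{\mathbb Q}/\mathbb S$ of the rationalization of the sphere spectrum. Define $a_j\in L$ and $e_j\in L[1/2]$ by
$$[2](x)=F(x,x)=\sum_{j\ge0}a_jx^{j+1},\qquad \frac{2x}{[2](x)}=\sum_{j\ge0}e_jx^j .$$
Here $a_0=2$. The element $a_1$ is the coefficient of $xy$ in $F$ and is a polynomial generator of $L$. Symmetry of $F$ gives $a_2\in2L$. From
$$\sum_j 2^je_jx^j=(1+a_1x+2a_2x^2+4a_3x^3+\cdots)^{-1}$$
we obtain
$$2^je_j\in L,\qquad 2^je_j\equiv a_1^j \pmod 2. \tag{4}$$

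**Lemma D.1.** *The module $MU_*(P_c)$ is generated by elements $z_j$ of degree $2j-1$, for $j>b$. Those with $j\le J$ generate the image of $MU_*(P_c^{2J})$. The formula $\kappa(z_j)=2^be_j$ defines an injective comodule map $\kappa:MU_{*-1}(P_c)\to\bar L$, which commutes with $\psi$.*

For $t\in\mathbb Z$, let $I_t\subset L$ be the ideal generated by the elements $2^pa_1^q$ with $p,q\ge0$ and $3p+2q\ge t$. The weights $3$ and $2$ are the source of the coefficient $2/3$.

**Lemma D.2.** *If $s\ge0$, $t\ge3s+2b$ and $\ell\in I_t$, then $\ell/2^s$ lies in the image of $\kappa$.*

The Pontryagin ring $A=MU_*(\mathbb{CP}^\infty_+)$ is free over $L$. Let $\beta_j$, $j\ge0$, be the basis dual to the powers of the orientation class.

**Lemma D.3.** *We have $\beta_1^i\in I_{2i-3}A$ and $\beta_1^i\notin2A$.*

**Lemma D.4.** *For every $\eta>0$, there is $C'$, independent of $n$ and $c$, with the following property. If $\theta\in MU_n(X)$ is a comodule primitive, then $2^e\theta$ lies in the Hurewicz image for some integer $0\le e\le\eta d+C'$.*

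These lemmas are proved in Appendices D.2–D.5.

*Proof of Proposition 5.4.* Put $s=\lfloor(d-1)/3\rfloor$, so that $2i-3\ge3s+2b$. Since $A$ is free, the map
$$1\otimes\kappa:\ MU_{*-1}(X)=A\otimes_LMU_{*-1}(P_c)\longrightarrow A\otimes_L\bar L$$
is injective. By Lemmas D.2 and D.3, there is $\theta\in MU_n(X)$ with $(1\otimes\kappa)\theta=\beta_1^i/2^s$, and $\theta$ has order exactly $2^s$.

The class $\beta_1$ is spherical, so $\beta_1^i/2^s$ is primitive. Since $1\otimes\kappa$ is injective and $MU_*MU$ is flat over $L$, the element $\theta$ is primitive too. By Lemma D.4, some $\alpha\in\pi_n^s(X)$ has Hurewicz image $2^e\theta$, with $e\le\eta d+C'$.

Put $k=\operatorname{lev}(2\alpha)$ and $J=b+\lceil k/2\rceil$. Then $2\alpha$ comes from $\mathbb{CP}^\infty_+\wedge P_c^{2J}$. By Lemma D.1 and (4), its Hurewicz image $2^{e+1}\theta$ is killed by $2^{J-b}$. Hence $\lceil k/2\rceil+e+1\ge s\ge d/3-1$, and
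$$k\ge\left(\tfrac23-2\eta\right)d-2C'-5 .$$
Taking $\eta=\epsilon/2$ proves the proposition. $\square$

### D.2 Proof of Lemma D.1

Let $H$ be the Hopf line bundle over $\mathbb{CP}^\infty$. The circle bundle of its tensor square $H^2$ is $\mathbb{RP}^\infty$. This gives a cofiber sequence
$$\mathbb{RP}^\infty_+\to\mathbb{CP}^\infty_+\to\mathrm{Th}(H^2).$$
Let $\zeta_j\in MU_{2j}(\mathrm{Th}(H^2))$, for $j\ge1$, be dual to $x^{j-1}$ times the Thom class. The Thom class restricts to $[2](x)$. The boundaries $z_j$ of the $\zeta_j$ therefore generate the odd part of $MU_*(\mathbb{RP}^\infty)$, with relations
$$\sum_{j=1}^{J}a_{J-j}z_j=0\qquad(J\ge1). \tag{5}$$

The spaces $\mathbb{RP}^\infty$, $\mathbb{RP}^{2J}$, $P_c$ and $P_c^{2J}$ have reduced integral homology only in odd degrees. Their Atiyah–Hirzebruch spectral sequences collapse, and $z_j$ represents the generator of $H_{2j-1}$. It follows that $MU_*(P_c)$ is obtained by setting $z_1=\dots=z_b=0$, and that the $z_j$ with $j\le J$ generate the image of $MU_*(P_c^{2J})$.

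To construct $\kappa$, consider the Thom spectrum $\mathrm{Th}(H^2-H)$. Its bottom cell has dimension $0$, and the quotient by that cell is $\mathrm{Th}(H^2)$. Its ordinary Thom class defines a map to $\mathbb S_{\mathbb Q}$ of degree one on the bottom cell. In rational $MU$-cohomology, this class equals $2x/[2](x)$ times the $MU$ Thom class. The induced map of spectra
$$\mathrm{Th}(H^2)\to\mathbb S_{\mathbb Q}/\mathbb S$$
therefore sends $\zeta_j$ to $e_j\in\bar L$.

This map kills the relations (5), because $\sum_{j=1}^Ja_{J-j}e_j=-a_J\in L$. By (4), its multiple by $2^b$ also kills $\zeta_1,\dots,\zeta_b$. That multiple descends to $\kappa$. Both the map above and the quotient map onto $MU_{*-1}(P_c)$ come from maps of spectra. So $\kappa$ is a comodule map and commutes with $\psi$.

Finally, (5) lets us write any nonzero element as $z=\sum_{j=b+1}^J\ell_jz_j$ with $\ell_J\notin2L$. By (4),
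$$2^{J-b-1}\kappa(z)=\ell_Ja_1^J/2 .$$
This is nonzero in $\bar L$, because $L/2$ is a domain. $\square$

### D.3 Proof of Lemma D.2

Let $\hat L$ be the $2$-adic completion of $L[a_1^{-1}]$. Since $a_1$ is a polynomial generator, $\bar L$ injects into $\hat L[1/2]/\hat L$. We may therefore compute in the latter group.

The coefficient $a_1$ is a unit of $\hat L$, so Weierstrass preparation gives
$$[2](x)=x(x-\xi)U(x),\qquad \xi\in2\hat L,\quad U\in\hat L[[x]]^\times .$$
The element $u:=2/\xi=-U(0)$ is a unit of $\hat L$. Let $\mathcal O\subset\hat L$ be the subring of values $g(\xi)$ with $g\in L[[x]]$.

We first describe the span of the $e_j$. The series $1/U(x)-1/U(\xi)$ is divisible by $x-\xi$ in $\hat L[[x]]$. Hence
$$\frac{2x}{[2](x)}\equiv\frac{2}{U(\xi)(x-\xi)}\pmod{\hat L[[x]]}.$$
Let $\omega=\log_F'\in1+xL[[x]]$. Differentiating $\log_F[2](x)=2\log_Fx$ gives $\omega([2](x))\,[2]'(x)=2\omega(x)$. At $x=\xi$, this says $\xi U(\xi)=2\omega(\xi)$. Consequently
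$$e_j\equiv-\,\xi^{-j}/\omega(\xi)\pmod{\hat L}.$$

For $y\in\mathcal O[\xi^{-1}]$, write $-\omega(\xi)y=\sum_{j\ge1}\ell_j\xi^{-j}+y'$, with a finite sum, $\ell_j\in L$ and $y'\in\mathcal O$. Since $\omega(\xi)$ is a unit, $y\equiv\sum\ell_je_j$ modulo $\hat L$. Thus
$$2^b\,\mathcal O[\xi^{-1}]\ \text{ lies in the image of }\kappa\text{, modulo }\hat L. \tag{6}$$

The equation $[2](\xi)=0$ gives $u=-(a_1+a_2\xi+a_3\xi^2+\cdots)\in\mathcal O$. Since $a_2\in2L$, we obtain
$$2=\xi u,\qquad a_1\in u\,\mathcal O+\xi^2\mathcal O .$$
Every $\ell\in I_t$ is therefore a sum of terms $\xi^pu^qy$ with $y\in\mathcal O$ and $p+2q\ge t\ge3s+2b$.

If $p\ge s$, then $\xi^pu^qy/2^s\in\hat L$. If $p<s$, then $q\ge s+b$, and
$$\xi^pu^qy/2^s=2^b\,\xi^{\,p-s-b}\,u^{\,q-s-b}\,y\in2^b\,\mathcal O[\xi^{-1}].$$
The lemma now follows from (6). $\square$

### D.4 Proof of Lemma D.3

The product in $A$ is $\beta_p\beta_q=\sum_j\big([x^py^q]F(x,y)^j\big)\beta_j$. In particular,
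$$\beta_1^2=a_1\beta_1+2\beta_2 . \tag{7}$$
So $\beta_1^i\equiv a_1^{i-1}\beta_1$ modulo $2$, which is nonzero.

In $\beta_2^2$, the coefficient of $\beta_4$ is $6$. The coefficient of $\beta_3$ has degree two and is therefore a multiple of $a_1$. The coefficient of $\beta_2$ is congruent to $a_1^2$ modulo $2$. Since $I_2=(2,a_1)$,
$$\beta_2^2\in I_2A+\beta_1A. \tag{8}$$

Define the ideals
$$K_t:=I_tA+I_{t-1}\beta_2A+I_{t-2}\beta_1A+I_{t-3}\beta_1\beta_2A .$$
We claim that $\beta_1K_t\subset K_{t+2}$. This is immediate for the first two summands. For the other two, (7) and (8) give
$$I_{t-2}\beta_1^2\subset I_t\beta_1+I_{t+1}\beta_2,$$
$$I_{t-3}\beta_1^2\beta_2\subset I_{t-1}\beta_1\beta_2+I_t\beta_2^2\subset I_{t-1}\beta_1\beta_2+I_{t+2}A+I_t\beta_1A .$$
Since $1\in K_0$, induction gives $\beta_1^i\in K_{2i}\subset I_{2i-3}A$. $\square$

### D.5 Proof of Lemma D.4

Let $\mathcal I$ be the fiber of $\mathbb S\to MU$, and put $X_p=\mathcal I^{\wedge p}\wedge X$. This tower gives the Adams–Novikov spectral sequence, with differentials
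$$\mathbf d_r:E_r^{p,t}\to E_r^{p+r,\,t+r-1}.$$
Its $E_2$-term is the cohomology of the cosimplicial group
$$\pi_*(MU^{\wedge(p+1)}\wedge X)=\pi_*(MU^{\wedge(p+1)}\wedge\mathbb{CP}^\infty_+)\otimes_LMU_*(P_c). \tag{9}$$
This group vanishes in even degrees, so only differentials of odd length can be nonzero. The primitives of $MU_n(X)$ form $E_2^{0,n}$.

Let $\varphi$ be the self-map of $\mathbb{CP}^\infty$ of degree three on $H_2$. We claim that $\varphi\wedge1$ acts on $E_2^{p,2t-1}$ as multiplication by $3^t$.

The map $\psi^{\wedge(p+1)}\wedge\varphi$ acts on degree $2t$ of the first factor of (9) by $3^t$. Indeed, this holds rationally by the Künneth formula, and that factor is torsion-free. The map $\psi$ acts on $MU_{2t-1}(P_c)$ by $3^t$, because $\kappa$ is injective and commutes with $\psi$. Hence $\psi^{\wedge(p+1)}\wedge\varphi\wedge1$ acts on degree $2t-1$ of (9) by $3^t$. The maps $\psi^{\wedge(p+1)}\wedge1_X$ form a map of Adams resolutions covering the identity of $X$. They therefore induce the identity on $E_2$, which proves the claim.

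The differentials commute with $\varphi\wedge1$. The source of $\mathbf d_{2j+1}$ on $E_{2j+1}^{0,n}$ has weight $3^i$, and its target has weight $3^{i+j}$. Since $3$ is invertible,
$$(3^j-1)\,\mathbf d_{2j+1}=0\quad\text{on }E_{2j+1}^{0,n}.$$
For every $h\ge1$, the element $\theta':=\prod_{j=1}^h(3^j-1)\,\theta$ thus survives to $E_{2h+3}$. Equivalently, its boundary $\partial\theta'\in\pi_{n-1}(X_1)$ lifts to $\pi_{n-1}(X_{2h+3})$. So $\partial\theta'$ has Adams–Novikov filtration at least $2h+2$ in $X_1$.

The spectrum $X_1$ is $(c-1)$-connected, and $n-1-c=d-1$. Apply Theorem A.5 to its $c$-fold desuspension, with slope $\eta/3$ and constant $C$. For $h=\lceil\eta d/3+C\rceil$, it gives $\partial\theta'=0$. Hence $\theta'$ lies in the Hurewicz image.

Finally,$$e:=\sum_{j=1}^h\operatorname{ord}_2(3^j-1)\le\sum_{j=1}^h(\operatorname{ord}_2j+2)\le3h\le\eta d+3C+3 .$$
The element $\theta'$ is an odd multiple of $2^e\theta$, so $2^e\theta$ lies in the Hurewicz image as well. $\square$
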